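\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\brho}{\bar\rho}
\newcommand{\hrho}{\hat\rho}
\newcommand{\res}{\mathfrak{r}}
\newcommand{\un}{{\rm un}}
\newcommand{\rw}{{\rm rw}}
\numberwithin{equation}{section}

\begin{document}

\title{Boundary bias of $k$NN graph Laplacians:\\ cancellation at a critical bandwidth ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a manifold with boundary, a kernel graph with bandwidth parameter $\epsilon$ lacks the edges that would have crossed the boundary, and this biases its spectrum at order $\sqrt\epsilon$. The $k$-nearest neighbor ($k$NN) distance is also biased at the boundary, where it is too large. We show that in a self-tuned $k$NN graph the two errors can cancel exactly, and we determine when they do. The $\sqrt\epsilon$ error of the Neumann eigenpairs is governed by two explicit numbers, which depend on the dimension $d\ge2$ and the graph construction, but not on the manifold or the density. For the density-corrected un-normalized Laplacian, both vanish at exactly one ratio between the kernel width and the $k$NN distance. At that ratio, with $N$ samples and no boundary detection, eigenvalues converge at rate $(\log N/N)^{2/(d+2)}$ and eigenvectors at rate $(\log N/N)^{2/(d+4)}$, each for a suitable $k$. At every other ratio the bias is of first order. For the Gaussian random-walk Laplacian, the outcome also depends on how the two $k$NN distances of an edge are averaged. The quadratic mean allows the cancellation. No other power mean does, including the customary geometric mean.
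\end{abstract}

\section{Introduction}

The low eigenvectors of a graph Laplacian are widely used as coordinates for a point cloud $\{x_i\}_{i=1}^N\subset\R^m$ \cite{CL}. When the sampling density is uneven, it is common to let the kernel width follow the distance $\hat R(x)$ from $x$ to its $k$-th nearest sample \cite{ZP}. For data on a $d$-dimensional manifold, Cheng, Tan and Wu \cite{CTW} consider the general self-tuned affinity
\begin{equation}\label{eq:W}
W_{ij}=\frac{\epsilon^{-d/2}}{\phi(\hrho(x_i),\hrho(x_j))^{2\alpha}}\,
k_0\!\left(\frac{|x_i-x_j|^2}{\epsilon\,\phi(\hrho(x_i),\hrho(x_j))^2}\right),
\qquad \hrho=\frac{\hat R}{\sqrt{r_k}},\qquad r_k=\Big(\frac{k}{v_dN}\Big)^{2/d}.
\end{equation}
Here $\phi$ is symmetric and $v_d$ is the volume of the unit ball in $\R^d$. If $\phi$ is homogeneous and
\[
\epsilon=\sigma^2r_k,
\]
then the kernel width on the edge $ij$ is $\sigma\phi(\hat R(x_i),\hat R(x_j))$. We call $\sigma$ the \emph{bandwidth ratio}. On closed manifolds, \cite{CTW} proves pointwise convergence with bias $O(\epsilon)$ for every $\sigma$ and every sufficiently regular $\phi$. These two choices enter only the constants.

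Now suppose that the manifold has a boundary. A point next to it loses up to half of its neighbors, which weakens the graph in a layer of width $\sqrt\epsilon$. In the same layer $\hat R$ grows by a factor of up to $2^{1/d}$, which strengthens the graph. Either effect alone raises the spectral bias from order $\epsilon$ to order $\sqrt\epsilon$. We ask:
\begin{quote}
Can $\sigma$ and $\phi$ be chosen, without knowing the manifold or the density, so that the boundary error of the $k$NN distance cancels the boundary error of the kernel?
\end{quote}
For the four graph Laplacians $L_\un,\widetilde L_\un,L_\rw,\widetilde L_\rw$ of \cite{CTW}, recalled in Section \ref{sec:prelim}, we obtain the following.
\begin{itemize}
\item Every eigenvalue has an expansion $\hat\lambda_j=\lambda_j+\sqrt\epsilon\,\lambda_j'+O_P(\epsilon+\log N/k)$. The term $\lambda_j'$ is a boundary integral with two explicit coefficients $\beta$ and $\gamma$. On any given manifold, all eigenpairs are free of first-order bias if and only if $\beta=\gamma=0$ (Theorem \ref{thm:main}).
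\item For $\widetilde L_\un$ this happens at exactly one ratio $\sigma_*$, which depends only on $(d,k_0,\phi)$. The resulting rates are $N^{-2/(d+2)}$ for eigenvalues and $N^{-2/(d+4)}$ for eigenvectors, up to log factors. For $L_\un$ it happens at no ratio (Theorem \ref{thm:ratio}).
\item For $L_\rw$ and $\widetilde L_\rw$ with a Gaussian kernel and a power mean $\phi$, it happens if and only if $\phi(u,v)=\sqrt{(u^2+v^2)/2}$ and $\sigma$ is the corresponding critical ratio (Theorem \ref{thm:rw}).
\end{itemize}
The inconsistency of $\hrho$ at the boundary is essential. If $\hrho$ is replaced by the function $p^{-1/d}$ that it estimates, where $p$ is the density, then the bias is always of first order.

\paragraph{Notation.}
Throughout, $\sigma>0$ is fixed, $\log N\ll k\ll N$, and
\[
h=\sqrt\epsilon=\sigma\sqrt{r_k},\qquad \theta=\sqrt{\log N/k}.
\]
Thus $Nh^d\asymp k$, and $N^{-1/2}\le Ch\theta\le C(h^2+\theta^2)$ because $d\ge2$. The constants $c,C>0$ may depend on every fixed object, but not on $N$ or $k$. We write $O_P,o_P$ for bounds in probability, and ``w.h.p.'' for ``with probability tending to one''. The empirical measure is $P_N$, and $\|\cdot\|_N$ is the norm of $L^2(P_N)$. Functions are identified with their restrictions to the sample when needed.

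\subsection{Related works}

\paragraph{$k$NN graphs on closed manifolds.}
Calder and Garc\'ia Trillos \cite{CGT} proved eigen-convergence at rate $N^{-1/(d+4)}$ for the classical $k$NN graph. (We omit log factors in this subsection.) Cheng and Wu \cite{CW} analyzed \eqref{eq:W} for $\phi=\sqrt{uv}$. The closest work to ours is \cite{CTW}, which allows general $\phi$ and obtains the pointwise rate $N^{-2/(d+6)}$. It leaves both eigen-convergence and boundaries open. We take from it the idea of comparing $\hrho$ with a population bandwidth that depends on $k$.

\paragraph{Eigen-convergence with fixed bandwidth.}
Garc\'ia Trillos, Li and Venkatraman \cite{GLV} obtained the rate $N^{-2/(d+4)}$ on closed manifolds. Their minimax lower bound concerns a loss that includes the $H^1$ error of the eigenfunction, so it does not preclude a faster rate for eigenvalues. Divol \cite{Div} bounded the sampling error by $(Nh^d)^{-1/2}$ on a large class of spaces, boundaries included. Both papers measure residuals in a discrete $H^{-1}$ norm, and so do we. Bae and Polonik \cite{BP} expand the random fluctuations of eigenpairs on closed manifolds.

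\paragraph{Manifolds with boundary.}
The emergence of the Neumann condition goes back to \cite{CL}. Consistency results and error bounds are given in \cite{SW,SS,Lu,VBA,PH}. In particular, Peoples and Harlim \cite{PH} prove an $O(\sqrt\epsilon)$ eigenvalue bias, with overall rates $N^{-1/(2d+6)}$ for eigenvalues and $N^{-1/(4d+10)}$ for eigenvectors. Such a bias combined with the sampling error of \cite{Div} would give $N^{-1/(d+2)}$. Higher accuracy has been sought by modifying the operator near the boundary, using ghost points \cite{JH} or additional terms in a nonlocal model \cite{ZMS}. Stiffening the bonds near a free surface is also a familiar remedy in peridynamics \cite{LB}. We know of no earlier result showing that an unmodified $k$NN graph can have second-order bias in the presence of a boundary.

\subsection{Preliminaries}\label{sec:prelim}

\begin{assumption}[Data]\label{as:M}
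$\sM\subset\R^m$ is a compact connected smooth submanifold of dimension $d\ge2$ with smooth nonempty boundary. The samples are i.i.d.\ from $dP=p\,dV$, where $p\in C^\infty(\sM)$ is positive.
\end{assumption}

\begin{assumption}[Affinity]\label{as:W}
(i) $\phi\in C^3((0,\infty)^2)$ is symmetric, homogeneous of degree one, nondecreasing in each argument, and $\phi(1,1)=1$.
(ii) $k_0\in C^3([0,\infty))$ is nonnegative, $k_0(0)>0$, and $|k_0^{(l)}(\eta)|\le Ce^{-c\eta}$ for $l\le3$.
(iii) $\alpha\le1$.
\end{assumption}

Both assumptions hold throughout. Set $\brho=p^{-1/d}$, $n=d-2\alpha\ge0$, $m_0=\int_{\R^d}k_0(|z|^2)dz$ and $m_2=\int_{\R^d}z_1^2k_0(|z|^2)dz$. We write $\|\cdot\|$ for the norm of $L^2(P)$.

\paragraph{Boundary coordinates.}
Let $t(x)$ be the geodesic distance from $x$ to $\partial\sM$. For $x$ in a fixed collar, let $\xi(x)$ be the nearest boundary point. Put
\[
s(x)=\frac{t(x)}{h\brho(x)},\qquad \ell(x)=e^{-t(x)/h}.
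\]
We regard $\sM$ as a domain in a closed embedded manifold $\sM'$. To construct it, extend the inclusion $\iota$ smoothly to the double of $\sM$, and embed the double by $(\iota,\chi,\chi\iota')$. Here $\iota'$ is any embedding, and $\chi\ge0$ is smooth with zero set $\sM$. Smooth functions are extended smoothly to $\sM'$, with $p$ kept positive. Sobolev functions are extended by an operator bounded on $H^1$ and $H^2$.

\paragraph{Graph Laplacians.}
As in \cite{CTW}, $\hat R(x)$ is the least radius of a closed ball $\bar B(x,r)$ that contains $k$ samples. Let $D$ be the degree matrix of $W$, and define
\begin{equation}\label{eq:L}
L=\frac{2}{m_2N\epsilon}\,{\rm diag}(\hat\mu)^{-1}(D-W),\qquad
\hat\mu_i=\begin{cases}1&\text{in case (a)},\\ \hrho(x_i)^2&\text{in case (b)},\\ \hrho(x_i)^2D_{ii}/(m_0N)&\text{in case (c)}.\end{cases}
\end{equation}
Up to sign, $\widetilde L_\un$ is case (a) with $\alpha=1$, and $L_\un$ is case (b) with $\alpha=0$. The random-walk Laplacians $L_\rw$ and $\widetilde L_\rw$ are case (c) with $\alpha=0$ and $\alpha=1$. Define
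\[
E_N(u,v)=\frac1{m_2N^2h^2}\sum_{i,j}W_{ij}(u_i-u_j)(v_i-v_j),\qquad
M_N(u,v)=\frac1N\sum_i\hat\mu_iu_iv_i .
\]
Then $E_N(u,v)=M_N(Lu,v)$. We denote the eigenvalues of $L$ by $\hat\lambda_1\le\hat\lambda_2\le\cdots$, and $M_N$-orthonormal eigenvectors by $\hat u_1,\hat u_2,\dots$.

\section{$k$NN estimation near the boundary}\label{sec:knn}

The results of this section are proved in Appendix \ref{app:knn}.

\subsection{The population bandwidth and its boundary profile}

For $s\ge0$, let $\mathcal V(s,r)=v_d^{-1}{\rm Vol}\{z\in\R^d:|z|\le r,\ z_d\ge-s\}$, and define $b(s)$ by
\[
\mathcal V(s,b(s))=1 .
\]
This is the $k$NN radius at height $s$ in a half-space, in units of the interior radius. It decreases strictly from $2^{1/d}$ to $1$ on $[0,1]$ and equals $1$ afterwards. It is $1$-Lipschitz, by inclusion of balls. Define the population bandwidth $\rho_k$ and its model $\rho_*$ by
\[
P\big(\bar B(x,\sqrt{r_k}\,\rho_k(x))\big)=\frac kN,\qquad \rho_*(x)=\brho(x)\,b(\sigma s(x)).
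\]

\begin{lemma}[Boundary profile]\label{lem:profile}
For large $N$, $\rho_k$ is well defined and $|\rho_k-\rho_*|\le C(h^2+h\ell)$ on $\sM$.
\end{lemma}

\subsection{Concentration of $\hrho$ at $\rho_k$}

Eigenvalues depend on averages of $\hrho-\rho_k$, which are much smaller than its individual values.

\begin{proposition}\label{prop:knn}
(i) W.h.p., $\max_i|\hrho(x_i)-\rho_k(x_i)|\le C\theta$.

(ii) If $g_N$ are deterministic, uniformly bounded measurable functions, then
\[
\frac1N\sum_ig_N(x_i)\big(\hrho(x_i)-\rho_k(x_i)\big)=O_P(h^2+\theta^2).
\]
\end{proposition}

\section{Graph Laplacian eigen-convergence}\label{sec:main}

The results of this section are proved in Appendix \ref{app:main}.

\subsection{Limiting operators and boundary coefficients}

Let $q=p^2\brho^{\,n+2}=p^{1+2(\alpha-1)/d}$, and let $\bar\mu=1,\ \brho^2,\ \brho^{\,2-2\alpha}$ in cases (a), (b), (c). The limiting problem is
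\begin{equation}\label{eq:neumann}
-{\rm div}(q\nabla f)=\lambda p\bar\mu f\ \text{ in }\sM,\qquad \nabla f\cdot\nabla t=0\ \text{ on }\partial\sM .
\end{equation}
For $\widetilde L_\un$ and $\widetilde L_\rw$, this is the Neumann problem for $\Delta_p=\Delta+p^{-1}\nabla p\cdot\nabla$. With $\nabla_\partial$ the gradient along $\partial\sM$, put
\begin{align*}
E(f,g)&=\int_\sM q\,\nabla f\cdot\nabla g\,dV,& E_\partial(f,g)&=\int_{\partial\sM}\brho\,q\,\nabla_\partial f\cdot\nabla_\partial g\,dS,\\
M(f,g)&=\int_\sM p\bar\mu\,fg\,dV,& M_\partial(f,g)&=\int_{\partial\sM}\brho\,p\bar\mu\,fg\,dS.
\end{align*}
For smooth $f$, integration by parts on $\partial\sM$ extends $E_\partial(f,\cdot)$ to a bounded functional on $H^1(\sM)$. Problem \eqref{eq:neumann} has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and smooth $M$-orthonormal eigenfunctions $f_1,f_2,\dots$.

The boundary coefficients are built from two even probability densities on $\R$,
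\[
\kappa_0(u)=\frac1{m_0}\int_{\R^{d-1}}k_0(|z|^2+u^2)dz,\qquad
\kappa_2(u)=\frac1{m_2}\int_{\R^{d-1}}z_1^2k_0(|z|^2+u^2)dz .
\]
Writing $\bar\phi=\bar\phi(s,s')=\phi(b(\sigma s),b(\sigma s'))$, set
\[
e_0(s)=\int_0^\infty\bar\phi^{\,n-1}\kappa_0\Big(\frac{s-s'}{\bar\phi}\Big)ds',\qquad
e_2(s)=\int_0^\infty\bar\phi^{\,n+1}\kappa_2\Big(\frac{s-s'}{\bar\phi}\Big)ds' .
\]
These are the degree and the tangential conductance at height $s$, relative to their interior values. The relative vertex mass is $\mu_*(s)=1,\ b(\sigma s)^2,\ b(\sigma s)^2e_0(s)$ in cases (a), (b), (c). Define
\begin{equation}\label{eq:betagamma}
\beta=\int_0^\infty(e_2(s)-1)\,ds,\qquad \gamma=\int_0^\infty(\mu_*(s)-1)\,ds .
\end{equation}
Both integrands have Gaussian decay. Neither number depends on $p$, and they depend on $\sM$ only through $d$.

\subsection{First-order bias}

\begin{theorem}\label{thm:main}
For an eigenvalue $\lambda$ of \eqref{eq:neumann}, let $V_\lambda$ be its eigenspace and $I_\lambda=\{j:\lambda_j=\lambda\}$.

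(i) Let $(\lambda_j')_{j\in I_\lambda}$ be the eigenvalues, in increasing order, of the form $\beta E_\partial-\gamma\lambda M_\partial$ on $(V_\lambda,M)$. Then
\[
\hat\lambda_j=\lambda+\sqrt\epsilon\,\lambda_j'+O_P\Big(\epsilon+\frac{\log N}k\Big),\qquad j\in I_\lambda .
\]

(ii) If $\beta=\gamma=0$, there is a random $M$-orthonormal basis $(\tilde f_j)_{j\in I_\lambda}$ of $V_\lambda$ with
\[
\|\hat u_j-\tilde f_j\|_N=O_P\Big(\epsilon+\sqrt{\frac{\log N}k}\Big).
\]

(iii) Suppose that $(\beta,\gamma)\ne(0,0)$ and $\log N/k=o(\sqrt\epsilon)$. Then there are $\lambda$ and $c>0$ for which the following holds w.h.p. If $\gamma=0$, then $\max_{j\in I_\lambda}|\hat\lambda_j-\lambda|\ge c\sqrt\epsilon$. If $\gamma\ne0$, then $\max_{j\in I_\lambda}\|\hat u_j-\tilde f_j\|_N\ge c\sqrt\epsilon$ for every $M$-orthonormal basis $(\tilde f_j)$ of $V_\lambda$.
\end{theorem}

We call a graph Laplacian \emph{balanced} if $\beta=\gamma=0$. Part (iii) says that an unbalanced Laplacian has first-order bias for every $(\sM,p)$ in Assumption \ref{as:M}.

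\subsection{Fast rate of $\widetilde L_\un$ at the critical ratio}

Let $c_b=\int_0^1(b(s)^{n+2}-1)ds$ and $c_\kappa=\int_0^\infty u\kappa_2(u)du$.

\begin{theorem}[Critical ratio]\label{thm:ratio}
The function $\sigma\mapsto\beta$ is continuous and strictly decreasing. It has a unique zero $\sigma_*=\sigma_*(d,k_0,\phi,\alpha)$, and
\begin{equation}\label{eq:bracket}
\frac{c_b}{(2^{1+(n+3)/d}-1)\,c_\kappa}\le\sigma_*\le\frac{c_b}{c_\kappa}.
\end{equation}
In case (a), which includes $\widetilde L_\un$, the Laplacian is balanced if and only if $\sigma=\sigma_*$. In case (b), which includes $L_\un$, it is never balanced.
\end{theorem}

\begin{remark}[Error rates]\label{rk:rates}
For a balanced Laplacian, Theorem \ref{thm:main} gives
\begin{align*}
|\hat\lambda_j-\lambda_j|&=O_P\big((\log N/N)^{2/(d+2)}\big)&&\text{when }k\asymp N^{2/(d+2)}(\log N)^{d/(d+2)},\\
\|\hat u_j-\tilde f_j\|_N&=O_P\big((\log N/N)^{2/(d+4)}\big)&&\text{when }k\asymp N^{4/(d+4)}(\log N)^{d/(d+4)}.
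\end{align*}
With the second choice of $k$, the eigenvalues also attain the second rate. Its exponent is the one proved in \cite{GLV} for fixed bandwidth and no boundary. The ratio $\sigma_*$ can be computed without data, by bisection on \eqref{eq:bracket}.
\end{remark}

\subsection{Proof overview}

Let $F(\eta,u,v)=\phi(u,v)^{-2\alpha}k_0(\eta/\phi(u,v)^2)$. For a positive function $\rho$, let
\[
K^\rho(x,y)=h^{-d}F\big(|x-y|^2/h^2,\rho(x),\rho(y)\big),
\]
so that $W_{ij}=K^{\hrho}(x_i,x_j)$. Put $K=K^{\rho_k}$, and let $\mu_h=1,\ \rho_k^2,\ m_0^{-1}\rho_k^2\int K(\cdot,y)dP(y)$ in the three cases. The population operator and forms are
\[
Af(x)=\frac2{m_2h^2}\int K(x,y)(f(x)-f(y))\,dP(y),\quad E_h(f,g)=\int gAf\,dP,\quad M_h(f,g)=\int\mu_hfg\,dP .
\]
We use the norms $\|f\|_{1,h}^2=(E_h+M_h)(f,f)$ and $\|v\|_{1,N}^2=(E_N+M_N)(v,v)$.

\paragraph{$\bullet$ Step 1. Bias of the population forms.}
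Let $[g]=\min\{h^{3/2}\|g\|_{H^1},h^2\|g\|_{H^2}\}$, where the second entry may be infinite.

\begin{proposition}\label{prop:bias}
Let $f$ be an eigenfunction of \eqref{eq:neumann} with eigenvalue $\lambda$. Then $|Af-\lambda\mu_hf|\le C(h+\ell)$, and for all $g\in H^1(\sM)$,
\[
|(E_h-E-h\beta E_\partial)(f,g)|+|(M_h-M-h\gamma M_\partial)(f,g)|\le C[g].
\]
\end{proposition}

Even in the balanced case, the residual $Af-\lambda\mu_hf$ may be of order one in the boundary layer. Only its integral across the layer cancels. A duality argument shows that this suffices.

\begin{proposition}\label{prop:corrector}
If in addition $\beta=\gamma=0$, there is a deterministic $f_h\in L^2(P)$ with
\[
\|f_h\|_{1,h}\le C,\qquad \|f_h-f\|+\|Af_h-\lambda\mu_hf_h\|\le Ch^2 .
\]
\end{proposition}

\paragraph{$\bullet$ Step 2. Sampling error.}
Let $\|\res\|_{-1}=\sup\{|\int\res g\,dP|:\|g\|_{H^1}\le1\}$.

\begin{proposition}\label{prop:sample}
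(i) For fixed smooth $f$ and $g$,
\[
|(E_N-E_h)(f,g)|+|(M_N-M_h)(f,g)|=O_P(h^2+\theta^2).
\]
(ii) Let $f$ be deterministic, possibly depending on $N$, with $\|f\|_{1,h}\le C$. Fix $\lambda$ and set $\res=Af-\lambda\mu_hf$. Then
\[
\sup_{\|v\|_{1,N}\le1}|(E_N-\lambda M_N)(f,v)|=O_P\big(\theta+h\|\res\|+\|\res\|_{-1}\big).
\]
\end{proposition}

\paragraph{$\bullet$ Step 3. Eigenpairs.}
Propositions \ref{prop:bias} and \ref{prop:sample}(i) determine the Ritz values on the span of finitely many $f_j$. These functions have residuals of size $h+\theta$, so the Ritz values are accurate to $(h+\theta)^2$. For eigenvectors we use $f_h$ in place of $f$.

\section{Theoretical extensions}\label{sec:ext}

\subsection{Random-walk graph Laplacians}

In case (c), the single parameter $\sigma$ must solve both $\beta=0$ and $\gamma=0$. Consider the power means $\phi_r(u,v)=((u^r+v^r)/2)^{1/r}$, $r\in\R$, with $\phi_0=\sqrt{uv}$. They satisfy Assumption \ref{as:W}, and $r=0,1,2$ are the three smooth examples in \cite{CTW}. For exactly one power mean, the two equations coincide.

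\begin{theorem}[The quadratic mean]\label{thm:rw}
Consider case (c) with $k_0(\eta)=e^{-\eta/4}$ and $\phi=\phi_r$. For every $\sigma>0$,
\[
{\rm sign}(\beta-\gamma)={\rm sign}(r-2).
\]
Hence the Laplacian is balanced if and only if $r=2$ and $\sigma=\sigma_*$.
\end{theorem}

The proof is in Appendix \ref{app:ext}. The choice $\alpha=1-d/2$ gives $q=p\bar\mu=1$. So the Neumann eigenpairs of the Laplace--Beltrami operator itself are recovered at the rates of Remark \ref{rk:rates}, for any smooth positive density.

\begin{remark}[An effective boundary]
For $r=2$ and a simple eigenvalue, $\lambda_j'=\beta\int_{\partial\sM}\brho q(|\nabla f_j|^2-\lambda_jf_j^2)\,dS$. This is Hadamard's formula for moving a Neumann boundary outward at speed $\beta\brho$. To first order, the eigenvalues are those of a manifold that is too large if $\sigma<\sigma_*$ and too small if $\sigma>\sigma_*$.
\end{remark}

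\begin{exmp}
Take case (c) on the cylinder $S^1\times[0,1]$ with uniform density. The eigenvalues $1$ and $\pi^2$ have first-order coefficients $2(\beta-\gamma)\brho$ and $-4\pi^2\gamma\brho$. With the Gaussian kernel and the geometric mean, the spectral gap is therefore underestimated at order $\sqrt\epsilon$, whatever the value of $\sigma$.
\end{exmp}

\subsection{The exact bandwidth}

Replace $\hrho$ by $\brho$ in \eqref{eq:W} and \eqref{eq:L}. The results of Section \ref{sec:knn} then hold trivially with $\rho_k=\rho_*=\brho$ and $b\equiv1$, and the proof of Theorem \ref{thm:main} is unchanged. By \eqref{eq:betasplit} below, $\beta=-c_\kappa<0$. Thus the exact bandwidth never gives a balanced Laplacian. When $p$ is uniform, this covers the usual fixed-bandwidth graphs.

\section{Discussion}

\paragraph{Scope.}
The critical ratio requires knowledge of $d$. The cancellation takes place after integration across the boundary layer, and we do not claim pointwise consistency inside that layer. Our statements are asymptotic, and we report no numerical experiments. The choices $\phi=\min$ and $\phi=\max$ are excluded because the interior expansion uses the smoothness of $\phi$.

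\paragraph{Open questions.}
We have not shown that the term $\sqrt{\log N/k}$ for eigenvectors is sharp, and we expect that it can be lowered. It would also be useful to know which non-Gaussian kernels can balance the random-walk Laplacian with the geometric mean.

\appendix

\section{Proofs in Section \ref{sec:knn}}\label{app:knn}

\begin{proof}[Proof of Lemma \ref{lem:profile}]
In normal coordinates $y=\exp_xz$ on $\sM'$, we have $|x-y|=|z|+O(|z|^3)$ and
\[
p(y)\,dV(y)=\big(p(x)+\nabla p(x)\cdot z+O(|z|^2)\big)dz.
\]
Let $r$ be small. If $t(x)>2r$, then $\bar B(x,r)$ misses the boundary, and the linear term integrates to zero over $|z|\le r$. If $t(x)\le2r$, the condition $y\in\sM$ reads $t(x)+\nabla t(x)\cdot z+O(|z|^2)\ge0$. Hence, uniformly in $x\in\sM$,
\begin{equation}\label{eq:vol}
P(\bar B(x,r))=v_d\,p(x)\,\mathcal V(t(x),r)\big(1+O(r^2+r\mathbf 1_{\{t(x)\le2r\}})\big).
\end{equation}
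Along a short unit-speed geodesic from $x$, the derivative of $|x-y|$ lies in $[1/2,1]$. For $x$ in the collar, such a geodesic stays in $\sM$ if its initial direction $\omega$ satisfies $\omega\cdot\nabla t\ge1/2$. For other $x$ it stays in $\sM$ for every direction. Polar coordinates now show that $r\mapsto P(\bar B(x,r))$ is continuous on a fixed interval $[0,r_0]$, and that
\begin{equation}\label{eq:growth}
P(\bar B(x,r'))-P(\bar B(x,r))\ge c\,(r'^d-r^d),\qquad r\le r'\le r_0 .
\end{equation}

For $|\zeta|\le1/2$ we can therefore define $\rho(x,\zeta)\asymp1$ by $P(\bar B(x,\sqrt{r_k}\rho(x,\zeta)))=(1+\zeta)k/N$. It is Lipschitz in $\zeta$, uniformly in $x$ and $N$, by \eqref{eq:growth}. Since $\mathcal V$ is homogeneous of degree $d$, \eqref{eq:vol} gives
\[
\rho(x,\zeta)=\brho(x)\,w\,b(\sigma s(x)/w),\qquad w^d=1+\zeta+O(h^2+h\ell(x)).
\]
The function $b$ is Lipschitz and equals $1$ on $[1,\infty)$, so
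\begin{equation}\label{eq:lin}
\rho(x,\zeta)=\rho_*(x)+\brho(x)\zeta/d+O\big(h^2+\zeta^2+(h+|\zeta|)\ell(x)\big).
\end{equation}
The lemma is the case $\zeta=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:knn}]
For $j\ne i$, let $U_{ij}=\min\{P(\bar B(x_i,|x_i-x_j|)),2k/N\}$. Given $x_i$, these are distributed as independent uniform variables on $[0,1]$ capped at $2k/N$. Write their $(k-1)$-th smallest value as $(1+Z_i)k/N$. Chernoff's bound and a union bound give $\max_i|Z_i|\le C\theta$ w.h.p. On that event $\hrho(x_i)=\rho(x_i,Z_i)$, which proves (i).

For (ii), note that $N^{-1}\sum_i\ell(x_i)=O_P(h)$. By \eqref{eq:lin}, it suffices to prove that $Y=\sum_i(g_N\brho)(x_i)Z_i$ has mean $O(N/k)$ and variance $O(N)$.

Without the cap, the order statistic has law ${\rm Beta}(k-1,N-k+1)$. The corresponding variable $Z$ has $\E Z=-1/k$ and $\E(Z-1)_+\le\E Z^2\le C/k$. Thus $|\E[Z_i\mid x_i]|\le C/k$, which bounds the mean.

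For the variance we use the Efron--Stein inequality. Let $Y^{(j)}$ be the same sum computed after deleting $x_j$, keeping the factor $k/N$. Let $G_i$ be the gap between the $(k-1)$-th and $k$-th smallest $U_{ij}$, so that $\E G_i^2\le2/N^2$. Deleting $x_j$ changes $Z_i$ by at most $NG_i/k$, and only if $|x_i-x_j|\le\hat R(x_i)$. When $G_i>0$, this condition holds for $k-1$ indices $j\ne i$.

For fixed $j$, the condition holds for at most $Ck$ indices $i$, by Stone's argument \cite{St}. Indeed, cover $\R^m$ by finitely many cones with apex $x_j$ and angular diameter less than $\pi/3$. In each cone, only the $k$ samples nearest to $x_j$ can qualify. By Cauchy--Schwarz and $|Z_j|\le1$,
\[
{\rm Var}\,Y\le\sum_j\E(Y-Y^{(j)})^2\le CN+Ck^2\,(N/k)^2\sum_i\E G_i^2\le CN .\qedhere
\]
\end{proof}

\section{Proofs in Section \ref{sec:main}}\label{app:main}

This appendix uses the kernel bounds and the two lemmas of Appendix \ref{app:tech}, which rely only on Section \ref{sec:knn}.

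\subsection{Step 1: bias of the population forms}

The next lemma separates the interior and boundary contributions to a kernel integral. Its coordinates are chosen so that $b$ is never differentiated.

\begin{lemma}[Two-scale expansion]\label{lem:two}
Let $H$ be smooth on $\sM'\times\sM'$, with $H(x,y)=O(|x-y|^j)$ for some $j\in\{0,1,2\}$. Uniformly in $x\in\sM$,
\[
h^{-j}\int_\sM K^{\rho_*}(x,y)H(x,y)\,dV(y)=\sum_{i=0}^2h^iT_i(x)+\Psi_0(\xi,s)+h\Psi_1(\xi,s)+O(h^3+h^2\ell(x)).
\]
Here $\xi=\xi(x)$, $s=s(x)$, and the $\Psi$ terms are omitted outside the collar. The functions $T_i,\Psi_i$ are continuous and independent of $h$. Moreover $T_i=0$ if $i+j$ is odd, and $|\Psi_i|\le Ce^{-cs^2}$. If $H_x(z)$ is the Taylor term of degree $j$ of $H(x,\exp_xz)$, and $z_d$ is the inner normal component at $\xi$, then
\begin{align}
T_0(x)&=\brho(x)^{n+j}\int_{\R^d}k_0(|z|^2)H_x(z)\,dz,\label{eq:T0}\\
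T_0(\xi)+\Psi_0(\xi,s)&=\brho(\xi)^{n+j}\int_{z_d>-s}F\big(|z|^2,b(\sigma s),b(\sigma(s+z_d))\big)H_\xi(z)\,dz.\label{eq:Psi0}
\end{align}
\end{lemma}

\begin{proof}
At a cost of $O(e^{-c/h^2})$, multiply $H$ by a smooth cutoff near the diagonal. We can then work in finitely many charts.

First consider $\bar T(x)=h^{-j}\int_{\sM'}K^{\brho}H\,dV$, and put $y=x+hz$ in a chart. The quantities $|x-y|^2/h^2$, $H/h^j$, $\brho(y)$ and the volume density are smooth in $h$, including at $h=0$. So the integrand is $C^3$ in $h$, with derivatives bounded by $Ce^{-c|z|^2}$. Taylor's formula gives $\bar T=\sum_{i\le2}h^iT_i+O(h^3)$, and homogeneity of $\phi$ gives \eqref{eq:T0}. The substitution $(h,z)\mapsto(-h,-z)$ multiplies the integrand by $(-1)^j$, which proves the parity claim.

It remains to expand the difference between the given integral and $\bar T$. Outside the collar it is $O(e^{-c/h^2})$. Inside, use the coordinates $(\xi,\tau)$ with $\tau=t/\brho$, taking $t$ negative outside $\sM$. Write
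\[
x=(\xi,hs),\qquad y=(\xi+hz',hs'),\qquad z=(z',s'-s).
\]
Then $y\in\sM$ if and only if $s'\ge0$. In that case $\rho_*(x)=\brho(x)b(\sigma s)$ and $\rho_*(y)=\brho(y)b(\sigma s')$. For fixed $(\xi,s,z)$, neither the constraint nor the two factors $b$ depend on $h$. The difference of the integrands is therefore $C^2$ in $h$, with derivatives bounded by $C(1+s)^2e^{-c|z|^2}$.

This difference vanishes identically if $\min\{s,s'\}\ge1/\sigma$. Otherwise $|z|\ge s-1/\sigma$. Taylor's formula and integration in $z$ thus give $\Psi_0+h\Psi_1+O(h^2e^{-cs^2})$ with the stated decay, and $e^{-cs^2}\le C\ell$. At $h=0$ the metric is $g_{\partial\sM}+\brho(\xi)^2d\tau^2$. Passing to orthonormal tangential coordinates and scaling them by $\brho(\xi)$ gives \eqref{eq:Psi0}.
\end{proof}

We also need to integrate boundary profiles. In the collar $dV=\mathcal J(\xi,\tau)\,d\tau\,dS$, where $\mathcal J$ is smooth and $\mathcal J(\xi,0)=\brho(\xi)$. Suppose $|\Psi|\le Ce^{-cs^2}$. Writing $(g\mathcal J)(\xi,hs)-(g\mathcal J)(\xi,0)$ as the integral of a $\tau$-derivative, and using \eqref{eq:layer}, we get
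\begin{equation}\label{eq:collapse}
\Big|\int_\sM\Psi(\xi,s)g\,dV-h\int_{\partial\sM}\brho\,g\int_0^\infty\Psi(\xi,s)\,ds\,dS\Big|
\le C\int(h^2+h\ell)(|g|+|\nabla g|)\,dV\le C[g].
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
\emph{Mass.} Lemma \ref{lem:profile}, \eqref{eq:KK}, and Lemma \ref{lem:two} with $j=0$ and $H=p(y)$ give
\begin{equation}\label{eq:mu}
\mu_h(x)=\bar\mu(x)+\bar\mu(\xi)(\mu_*(s)-1)+O(h^2+h\ell(x)).
\end{equation}
The estimate for $M_h$ follows from \eqref{eq:collapse} and \eqref{eq:layer}.

\emph{Energy.} Let $A_*$ and $E_*$ be defined like $A$ and $E_h$, with $\rho_*$ in place of $\rho_k$. Apply Lemma \ref{lem:two} with $j=1$ and $H=\frac2{m_2}(f(x)-f(y))p(x)p(y)$. Here $T_0=T_2=0$ by parity. By the Neumann condition, $H_\xi$ is a linear function of the tangential variables, so \eqref{eq:Psi0} gives $\Psi_0=0$. Dividing by $h$,
\begin{equation}\label{eq:Astar}
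pA_*f=T_1+\Psi_1(\xi,s)+O(h^2+h\ell).
\end{equation}
By \eqref{eq:collapse}, for all $g\in H^1$,
\begin{equation}\label{eq:E1}
E_*(f,g)=\int_\sM T_1g\,dV+h\int_{\partial\sM}\brho\,g\int_0^\infty\Psi_1\,ds\,dS+O([g]).
\end{equation}

We identify these two coefficients through the symmetric expression for $E_*$. For smooth $g$, apply the lemma with $j=2$ and $H=\frac1{m_2}(f(x)-f(y))(g(x)-g(y))p(x)p(y)$. The leading interior term is $q\nabla f\cdot\nabla g$, and the next one vanishes by parity. Since $\nabla f$ is tangential on $\partial\sM$, the leading boundary term is $(e_2(s)-1)\,(q\nabla_\partial f\cdot\nabla_\partial g)(\xi)$. Integrating in $x$,
\[
E_*(f,g)=E(f,g)+h\beta E_\partial(f,g)+O(h^2).
\]
The coefficients in \eqref{eq:E1} do not depend on $h$, so they equal $E(f,g)$ and $\beta E_\partial(f,g)$. This holds for smooth $g$, and by density for $g\in H^1$. In particular $T_1=\lambda p\bar\mu f$.

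Finally, \eqref{eq:KK}, \eqref{eq:flow1} and \eqref{eq:layer} give
\[
|(E_h-E_*)(f,g)|\le C\int_{\sM'}(h^2+h\ell)|\nabla g|\,dV\le C[g],\qquad |Af-A_*f|\le C(h+\ell).
\]
The first bound completes the estimate for $E_h$. The second, together with \eqref{eq:mu} and \eqref{eq:Astar}, gives the pointwise estimate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:corrector}]
Let $\res=Af-\lambda\mu_hf$. Since $\beta=\gamma=0$, Proposition \ref{prop:bias} gives $\|\res\|\le Ch^{1/2}$ and $|\int\res g\,dP|\le C[g]$. The operator $A+\mu_h$ is bounded, self-adjoint and coercive on $L^2(P)$. Set
\[
w=-(A+\mu_h)^{-1}\res,\qquad f_h=f+w .
\]
Then $Af_h-\lambda\mu_hf_h=-(1+\lambda)\mu_hw$, so it suffices to bound $w$. Let $S$ be the map in Lemma \ref{lem:S} with $\nu=P$. We have
\[
\|w\|_{1,h}^2=-\int\res\,(w-Sw)\,dP-\int\res\,Sw\,dP\le Ch^{3/2}\|w\|_{1,h}.
\]
Hence $\|w\|_{1,h}+\|Sw\|_{H^1}\le Ch^{3/2}$ and $\|w-Sw\|\le Ch^{5/2}$.

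To bound $\|w\|$ we use Aubin--Nitsche duality. Let $\psi$ solve $(E+M)(\psi,g)=\int wg\,dP$ for all $g\in H^1$. Regularity for the Neumann problem gives $\|\psi\|_{H^2}\le C\|w\|$. Then
\begin{align*}
\|w\|^2={}&\int w(w-Sw)\,dP+(E+M-E_h-M_h)(\psi,Sw)\\
&+\int(Sw-w)(A+\mu_h)\psi\,dP-\int\res\psi\,dP .
\end{align*}
The first term is $O(h^{5/2}\|w\|)$. The second is $O(h^{1/2}h^{3/2}\|w\|)$, by Lemma \ref{lem:H2}, \eqref{eq:mu} and \eqref{eq:layer}. The third is $O(h^{5/2}h^{-1/2}\|w\|)$, by Lemma \ref{lem:H2}. The last is $O([\psi])=O(h^2\|w\|)$. Thus $\|w\|\le Ch^2$.
\end{proof}

\subsection{Step 2: sampling error}

\begin{proof}[Proof of Proposition \ref{prop:sample}(i)]
Both $E_N(f,g)$ and, in case (c), $M_N(f,g)$ have the form
\[
N^{-2}\sum_{i,j}Q\big(x_i,x_j,\hrho(x_i),\hrho(x_j)\big).
\]
Here $Q$ and its derivatives up to order two in the last two arguments are bounded by $C\Gamma(x_i,x_j)$, with $\Gamma$ as in Appendix \ref{app:tech}. Expand around $\rho_k$. By Proposition \ref{prop:knn}(i), the second-order remainder is $O_P(\theta^2)$.

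The linear term is $N^{-1}\sum_i\hat g_i\,(\hrho-\rho_k)(x_i)$, where $\hat g_i$ is an average over $j$ of first derivatives of $Q$ at $\rho_k$. By \eqref{eq:bern}, $\max_i|\hat g_i-g_N(x_i)|\le C\theta$ w.h.p., for a deterministic bounded $g_N$. By Proposition \ref{prop:knn}, the linear term is $O_P(h^2+\theta^2)$.

The term of order zero has mean $E_h(f,g)+O(1/k)$ or $M_h(f,g)+O(1/k)$, respectively. Its diagonal part is $O(1/k)$. Its off-diagonal part has variance $O(N^{-1}+N^{-2}h^{-d})=O(N^{-1})$, by \eqref{eq:U}. In cases (a) and (b), $M_N$ is a single sum and the same expansion applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}(ii)]
Use Lemma \ref{lem:S} and its notation with $\nu=P_N$. All bounds below are uniform over $\|v\|_{1,N}\le1$.

\emph{Replacing the bandwidth.} Define $\bar E_N$ and $\bar M_N$ by substituting $K(x_i,x_j)$ for $W_{ij}$ and $\mu_h(x_i)$ for $\hat\mu_i$. Proposition \ref{prop:knn}(i), \eqref{eq:kernel} and \eqref{eq:bern} give, w.h.p.,
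\[
|W_{ij}-K(x_i,x_j)|\le C\theta\,\Gamma(x_i,x_j),\qquad|\hat\mu_i-\mu_h(x_i)|\le C\theta .
\]
Also $\mathcal D_P(f)\le C$, so $\mathcal D_{P_N}(f)+\|f\|_N^2=O_P(1)$ by Markov's inequality. By Cauchy--Schwarz, the substitution changes each form at $(f,v)$ by $O_P(\theta)$.

\emph{The part $v-Sv$.} We have $(\bar E_N-\lambda\bar M_N)(f,v')=N^{-1}\sum_i\bar\res_iv_i'$ for every vector $v'$, where
\[
\bar\res_i=\frac2{m_2Nh^2}\sum_jK(x_i,x_j)(f(x_i)-f(x_j))-\lambda(\mu_hf)(x_i).
\]
Given $x_i$, its mean is $(1-\frac1N)\res(x_i)-\frac\lambda N(\mu_hf)(x_i)$. Its expected conditional variance is at most $C\mathcal D_P(f)/(Nh^{d+2})$. Hence $\|\bar\res\|_N=O_P(\|\res\|+\theta/h)$. Since $\|v-Sv\|_N\le Ch$, this part contributes $O_P(h\|\res\|+\theta)$.

\emph{The part $Sv$.} Note that $Sv(x)-Sv(y)=\sum_{a,a'}(\bar v_a-\bar v_{a'})\chi_a(x)\chi_{a'}(y)$. Therefore
\[
\bar E_N(f,Sv)-(1-\tfrac1N)E_h(f,Sv)=\sum_{a,a'}(\bar v_a-\bar v_{a'})\,\Xi_{aa'},
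\]
where $\Xi_{aa'}$ is $N^{-2}\sum_{i\ne j}H_{aa'}(x_i,x_j)$ minus its mean, and
\[
H_{aa'}(x,y)=(m_2h^2)^{-1}K(x,y)(f(x)-f(y))\chi_a(x)\chi_{a'}(y).
\]
In each variable, $H_{aa'}$ is supported on a set of measure $O(h^d)$. So \eqref{eq:U} and Cauchy--Schwarz give $\E\,\Xi_{aa'}^2\le Ch^dN^{-1}\iint H_{aa'}^2\,dP\,dP$. Using $K^2\le Ch^{-2d}e^{-2|x-y|/h}$,
\[
\E\sum_{a,a'}\frac{\Xi_{aa'}^2}{w_{aa'}}\le\frac{C\,\mathcal D_P(f)}{Nh^d}\le C\theta^2 .
\]
Since $\sum w_{aa'}(\bar v_a-\bar v_{a'})^2\le C$, the displayed difference of energies is $O_P(\theta)$. The term $E_h(f,Sv)/N$ is $O(1/N)$, by \eqref{eq:flow1}. Likewise,
\[
(\bar M_N-M_h)(f,Sv)=\sum_a\bar v_a\,(P_N-P)(\chi_a\mu_hf)=O_P(\theta),
\]
because $\sum_ah^d\bar v_a^2\le C$ and $\E\sum_ah^{-d}[(P_N-P)(\chi_a\mu_hf)]^2\le C/(Nh^d)$. What remains is $(E_h-\lambda M_h)(f,Sv)=\int\res\,Sv\,dP=O(\|\res\|_{-1})$. This proves (ii).
\end{proof}

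The mass estimates in this proof, together with \eqref{eq:mu}, also show that for fixed smooth $f$,
\begin{equation}\label{eq:massS}
\sup_{\|v\|_{1,N}\le1}|M_N(f,v)-M(f,Sv)|=o_P(1).
\end{equation}

\subsection{Step 3: eigenpairs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $J$ be a fixed integer with $\lambda_J>\lambda+1$, to be chosen below. Let $X\subset\R^N$ be the span of $f_1,\dots,f_J$, and let $X^\perp$ be its $M_N$-orthogonal complement. By Propositions \ref{prop:bias} and \ref{prop:sample}(i), for $i,j\le J$,
\begin{equation}\label{eq:gram}
\begin{aligned}
E_N(f_i,f_j)&=\lambda_i\delta_{ij}+h\beta E_\partial(f_i,f_j)+O_P(h^2+\theta^2),\\
M_N(f_i,f_j)&=\delta_{ij}+h\gamma M_\partial(f_i,f_j)+O_P(h^2+\theta^2).
\end{aligned}
\end{equation}
Let $\tilde\lambda_1\le\dots\le\tilde\lambda_J$ be the eigenvalues of $E_N$ on $(X,M_N)$. First-order perturbation theory for symmetric matrices gives
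\[
\tilde\lambda_j=\lambda+h\lambda_j'+O_P(h^2+\theta^2),\qquad j\in I_\lambda .
\]

Let $v\in X^\perp$. By \eqref{eq:massS}, $|M(f_i,Sv)|\le o_P(1)\|v\|_{1,N}$ for $i\le J$. Also
\[
M(Sv,Sv)\le\sum_{i\le J}M(f_i,Sv)^2+E(Sv,Sv)/\lambda_{J+1}.
\]
Lemma \ref{lem:S} now gives $M_N(v,v)\le(C/\lambda_{J+1}+o_P(1))\|v\|_{1,N}^2$, with $C$ independent of $J$. We fix $J$ so large that w.h.p.
\[
E_N(v,v)\ge\tfrac12\|v\|_{1,N}^2+(\lambda+1)M_N(v,v)\qquad\text{for all }v\in X^\perp .
\]

By Proposition \ref{prop:bias} and the trace theorem, the residual of each $f_i$ satisfies $\|\res\|\le C$ and $\|\res\|_{-1}\le Ch$. By Proposition \ref{prop:sample}(ii), there is $\eta=O_P(h+\theta)$ such that $|E_N(f,v)|\le\eta M_N(f,f)^{1/2}\|v\|_{1,N}$ for all $f\in X$ and $v\in X^\perp$. Consequently,
\[
E_N(f+v,f+v)\ge E_N(f,f)-2\eta^2M_N(f,f)+(\lambda+1)M_N(v,v).
\]
The min-max principle yields $\min\{\tilde\lambda_j-2\eta^2,\lambda+1\}\le\hat\lambda_j\le\tilde\lambda_j$ for $j\le J$. This proves (i).

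(ii) Applying (i) to $\lambda$ and the adjacent eigenvalues shows that w.h.p.\ $|\hat\lambda_j-\lambda|\ge c(1+\hat\lambda_j)$ for all $j\notin I_\lambda$. Let $\Pi$ be the $M_N$-orthogonal projection onto the span of $(\hat u_j)_{j\in I_\lambda}$. For $f\in V_\lambda$, take $f_h$ from Proposition \ref{prop:corrector}, and write $f_h=\sum_ja_j\hat u_j$ on the sample. Put $v=\sum_{j\notin I_\lambda}{\rm sign}(\hat\lambda_j-\lambda)a_j\hat u_j$. By Proposition \ref{prop:sample}(ii),
\[
c\|v\|_{1,N}^2\le(E_N-\lambda M_N)(f_h,v)\le O_P(h^2+\theta)\|v\|_{1,N}.
\]
We have $\|v\|_{1,N}=\|f_h-\Pi f_h\|_{1,N}$, and $\|f-f_h\|_N=O_P(h^2)$ by Markov's inequality. Hence $\|f-\Pi f\|_N=O_P(h^2+\theta)$. Together with \eqref{eq:gram}, this shows that the matrix $(M_N(f_i,\hat u_j))_{i,j\in I_\lambda}$ is within $O_P(h^2+\theta)$ of an orthogonal matrix. Rotating $(f_i)_{i\in I_\lambda}$ by that matrix gives $(\tilde f_j)$.

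(iii) The span of the eigenfunctions is dense in $H^1$, so their traces span a dense subspace of $L^2(\partial\sM)$. Since $d\ge2$, some trace is not locally constant, and $E_\partial(f_j,f_j)>0$ for that $j$. If $\gamma=0$ and $\beta\ne0$, the claim follows from (i).

Now let $\gamma\ne0$. There is $j\ge2$ with $M_\partial(f_j,1)\ne0$. Otherwise $M_\partial(\cdot,1)$ would be a positive multiple of $M(\cdot,1)$ on $H^1$, which fails for a bump function in the interior. Take $\lambda=\lambda_j$. By \eqref{eq:gram}, $|M_N(f_j,1)|\ge ch$ w.h.p. Every $u$ in the span of $(\hat u_i)_{i\in I_\lambda}$ has $M_N(u,1)=0$, because these eigenvalues are positive w.h.p. Thus $\|f_j-u\|_N\ge ch$ for all such $u$. Expanding $f_j$ in the basis $(\tilde f_i)$ proves the claim.
\end{proof}

\subsection{The critical ratio}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
In polar coordinates, $\kappa_2(u)=C\int_{u^2}^\infty(\eta-u^2)^{(d-1)/2}k_0(\eta)\,d\eta$. So $\kappa_2$ is nonincreasing in $|u|$ and positive near $0$. It follows that $\kappa^{(r)}(u)=r^{n+1}\kappa_2(u/r)$ is nondecreasing in $r$, and strictly increasing where it is positive. Moreover,
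\[
\int_0^\infty\kappa^{(r)}(u)\,du=\tfrac12r^{n+2},\qquad\int_0^\infty\!\!\int_s^\infty\kappa^{(r)}(u)\,du\,ds=r^{n+3}c_\kappa .
\]
The second identity with $r=1$ lets us rewrite \eqref{eq:betagamma} as
\begin{equation}\label{eq:betasplit}
\beta=-c_\kappa+2\iint_{0<s<s'}\big(\kappa^{(\bar\phi(s,s'))}-\kappa_2\big)(s'-s)\,ds\,ds' .
\end{equation}
The first term is the loss from missing edges, and the second is the gain from the larger bandwidth.

As $\sigma$ increases, $\bar\phi$ does not increase. It decreases strictly for small $s,s'>0$, since both arguments of $\phi$ decrease strictly and $\phi$ is monotone and homogeneous. Thus $\beta$ is strictly decreasing. It is continuous by dominated convergence.

For $s<s'$ we have $b(\sigma s')\le\bar\phi\le b(\sigma s)$. Inserting the upper bound gives $\beta\le c_b/\sigma-c_\kappa$. Inserting the lower bound gives
\[
\beta+c_\kappa\ge2\int_0^\infty\!\!\int_0^{s'}\big(\kappa^{(b(\sigma s'))}-\kappa_2\big)(u)\,du\,ds'
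\ge\frac{c_b}\sigma-2\big(b(0)^{n+3}-1\big)c_\kappa .
\]
So $\beta$ has a zero in the interval \eqref{eq:bracket}. Finally, $\gamma=0$ in case (a), while $\gamma=\sigma^{-1}\int_0^1(b^2-1)\,ds>0$ in case (b).
\end{proof}

\section{Proofs in Section \ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Theorem \ref{thm:rw}]
The Gaussian factorizes over coordinates, so $\kappa_0=\kappa_2>0$. By \eqref{eq:betagamma},
\[
\beta-\gamma=\int_0^\infty\!\!\int_0^\infty\bar\phi^{\,n-1}\kappa_0\Big(\frac{s-s'}{\bar\phi}\Big)\big(\bar\phi^2-b(\sigma s)^2\big)\,ds'\,ds .
\]
The last factor vanishes when $s,s'\ge1/\sigma$, so the integral converges absolutely. Since $\bar\phi$ is symmetric and $\kappa_0$ is even, we may replace that factor by its symmetrization
\[
\phi_r\big(b(\sigma s),b(\sigma s')\big)^2-\frac{b(\sigma s)^2+b(\sigma s')^2}2 .
\]
This vanishes when $b(\sigma s)=b(\sigma s')$. On the complement, which has positive measure, it has the sign of $r-2$ by the power mean inequality. The last assertion follows from Theorem \ref{thm:ratio}.
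\end{proof}

\section{Technical lemmas}\label{app:tech}

\subsection{Kernel bounds and concentration}

Euclidean and geodesic distances are comparable on $\sM$ and on $\sM'$. Write $\Gamma(x,y)=h^{-d}e^{-c|x-y|^2/h^2}$, where $c$ may decrease from line to line. Assumption \ref{as:W} gives the following for $\rho,\rho'$ with values in a fixed compact subset of $(0,\infty)$, and for some $\delta>0$:
\begin{equation}\label{eq:kernel}
ch^{-d}\mathbf 1_{\{|x-y|\le8\delta h\}}\le K^\rho\le C\Gamma,\qquad
|K^\rho-K^{\rho'}|\le C\big(|\rho-\rho'|(x)+|\rho-\rho'|(y)\big)\Gamma .
\end{equation}
Since $\ell(y)\le\ell(x)e^{C|x-y|/h}$, Lemma \ref{lem:profile} implies
\begin{equation}\label{eq:KK}
|K-K^{\rho_*}|\le C(h^2+h\ell(x))\,\Gamma .
\end{equation}
If $H$ is deterministic and $|H|\le C\Gamma$, then Bernstein's inequality, applied conditionally on $x_i$, gives w.h.p.
\begin{equation}\label{eq:bern}
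\max_i\Big|\frac1N\sum_jH(x_i,x_j)-\int H(x_i,y)\,dP(y)\Big|\le C\theta .
\end{equation}
In particular $\mu_h\asymp1$, and w.h.p.\ $\hat\mu_i\asymp1$ for all $i$. For any square-integrable $H$, the variance formula for U-statistics gives
\begin{equation}\label{eq:U}
{\rm Var}\Big(\frac1{N^2}\sum_{i\ne j}H(x_i,x_j)\Big)\le\frac CN\Big(\Big\|\int H(\cdot,y)dP(y)\Big\|^2+\Big\|\int H(x,\cdot)dP(x)\Big\|^2\Big)+\frac C{N^2}\iint H^2dP\,dP .
\end{equation}

\subsection{Difference quotients}

We have $\int_{\sM'}\ell\,dV\le Ch$. The trace theorem on hypersurfaces parallel to $\partial\sM$ gives the first inequality below, and Cauchy--Schwarz then gives the second:
\begin{equation}\label{eq:layer}
\int_{\sM'}\ell g^2\,dV\le Ch\|g\|_{H^1}^2,\qquad\int_{\sM'}(h^2+h\ell)(|g|+|\nabla g|)\,dV\le C[g].
\end{equation}
The geodesic flow $\Phi_u$ on $T\sM'$ preserves $|z|$ and $dz\,dV(x)$, and hence every measure $d\Lambda=e^{-c|z|^2}dz\,dV(x)$. Put
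\[
dg(x,z)=\nabla g(x)\cdot z,\qquad d_hg(x,z)=\frac{g(\exp_xhz)-g(x)}h=\int_0^1dg\circ\Phi_{uh}\,du .
\]
Along a geodesic of length $h|z|$, $\ell$ changes by a factor of at most $e^{|z|}$. Therefore, for $\omega\in\{1,\ell\}$, $r\in\{1,2\}$ and $|u|\le1$,
\begin{gather}
\int\omega|d_hg|^r\,d\Lambda\le C\int_{\sM'}\omega|\nabla g|^r\,dV,\label{eq:flow1}\\
\|dg\circ\Phi_{uh}-dg\|_{L^2(\Lambda)}+\|d_hg-dg\|_{L^2(\Lambda)}\le Ch\|g\|_{H^2}.\label{eq:flow2}
\end{gather}
For \eqref{eq:flow2} we used that the derivative of $dg$ along the flow is $\nabla^2g(z,z)$.

\begin{lemma}[Consistency on $H^2$]\label{lem:H2}
For $\psi\in H^2(\sM)$ and $g\in H^1(\sM)$,
\[
\|A\psi\|\le Ch^{-1/2}\|\psi\|_{H^2},\qquad|(E_h-E)(\psi,g)|\le Ch^{1/2}\|\psi\|_{H^2}\|g\|_{H^1}.
\]
\end{lemma}

\begin{proof}
With $y=\exp_xhz$, write $K(x,y)\,dP(x)\,dP(y)=Q(x,z)\,dz\,dV(x)$. We set $Q=0$ if $x\notin\sM$, if $y\notin\sM$, or if $hz$ lies beyond the cut locus. Let $Q_0(x,z)=\mathbf 1_\sM(x)p(x)^2F(|z|^2,\brho(x),\brho(x))$.

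Lemma \ref{lem:profile} gives $|\rho_k-\brho|\le C(h^2+\ell)$. A geodesic of length $h|z|$ from $x$ can meet $\partial\sM$ only if $\ell(x)e^{|z|}\ge1$. Hence, for $|u|\le1$,
\[
|Q-Q_0|+|Q_0\circ\Phi_{uh}-Q_0|\le C(h+\ell(x))e^{-c|z|^2}.
\]
By \eqref{eq:layer} and \eqref{eq:flow1}, $(h+\ell)d\psi$ and $(h+\ell)d_h\psi$ have $L^2(\Lambda)$ norm at most $Ch^{1/2}\|\psi\|_{H^2}$. Combining this with \eqref{eq:flow2}, each of
\[
Q\,d_h\psi-Q_0\,d\psi\qquad\text{and}\qquad(Q_0\,d\psi)\circ\Phi_{-uh}-Q_0\,d\psi
\]
is $e^{-c|z|^2}$ times a function of $L^2(\Lambda)$ norm at most $Ch^{1/2}\|\psi\|_{H^2}$.

The first claim follows, because $pA\psi=-\frac2{m_2h}\int Q\,d_h\psi\,dz$ and $\int Q_0\,d\psi\,dz=0$. For the second, let $\simeq$ denote equality up to $Ch^{1/2}\|\psi\|_{H^2}\|g\|_{H^1}$, and integrate against $dz\,dV$:
\begin{align*}
m_2E_h(\psi,g)&=\int Q\,d_h\psi\,d_hg\simeq\int Q_0\,d\psi\,d_hg\\
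&=\int_0^1\!\Big(\int\big((Q_0\,d\psi)\circ\Phi_{-uh}\big)\,dg\Big)du\simeq\int Q_0\,d\psi\,dg=m_2E(\psi,g).\qedhere
\end{align*}
\end{proof}

\subsection{Interpolation at the kernel scale}

The following map is a variant of the interpolation maps in \cite{BIK,CGT}. Let $\{y_a\}$ be a maximal $\delta h$-separated subset of $\sM$, with $\delta$ as in \eqref{eq:kernel}. Normalize the functions $(2-|x-y_a|/(\delta h))_+$ to a partition of unity $\{\chi_a\}$. The supports have bounded overlap, $|\nabla\chi_a|\le C/h$, and $P(\chi_a)\asymp h^d$. By Bernstein's inequality, w.h.p.\ $P_N(\chi_a)\asymp h^d$ for all $a$. For $\nu\in\{P,P_N\}$ and $v\in L^2(\nu)$, define
\begin{gather*}
\bar v_a=\frac{\nu(\chi_av)}{\nu(\chi_a)},\qquad Sv=\sum_a\bar v_a\chi_a,\qquad w_{aa'}=h^{d-2}e^{-|y_a-y_{a'}|/h},\\
\mathcal D_\nu(v)=h^{-d-2}\iint e^{-|x-y|/h}(v(x)-v(y))^2\,d\nu\,d\nu .
\end{gather*}

\begin{lemma}\label{lem:S}
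Write $\|v\|_1$ for $\|v\|_{1,h}$ if $\nu=P$, and for $\|v\|_{1,N}$ if $\nu=P_N$. The following hold for all $v$, w.h.p.\ in the second case:
\begin{gather*}
\mathcal D_\nu(v)+\sum_{a,a'}w_{aa'}(\bar v_a-\bar v_{a'})^2+\sum_ah^d\bar v_a^2+\|Sv\|_{H^1}^2\le C\|v\|_1^2,\\
\|v-Sv\|_{L^2(\nu)}\le Ch\|v\|_1,\qquad\|v\|_{L^2(\nu)}\le C\|Sv\|+Ch\|v\|_1 .
\end{gather*}
\end{lemma}

\begin{proof}
Write $a\sim a'$ if $|y_a-y_{a'}|\le4\delta h$. Jensen's inequality and the lower bound in \eqref{eq:kernel} give
\begin{equation}\label{eq:jensen}
h^{-2}\sum_a\int\chi_a(v-\bar v_a)^2d\nu+h^{d-2}\sum_{a\sim a'}(\bar v_a-\bar v_{a'})^2+\sum_ah^d\bar v_a^2\le C\|v\|_1^2 .
\end{equation}
The first term controls $\|v-Sv\|_{L^2(\nu)}$, and the third controls $\|Sv\|$.

On the support of $\chi_a$ we have $Sv-\bar v_a=\sum_{a'\sim a}(\bar v_{a'}-\bar v_a)\chi_{a'}$. This bounds $\|\nabla Sv\|$ by $C\|v\|_1$. It also gives $\sum_ah^d\bar v_a^2\le C\|Sv\|^2+Ch^2\|v\|_1^2$, which together with \eqref{eq:jensen} proves the last claim of the lemma.

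Next, let $|y_a-y_{a'}|/h\in[r-1,r)$ for an integer $r\ge1$. Following a shortest path in $\sM$, join $a$ to $a'$ by a chain of at most $Cr$ steps between neighbors. Each step is used by at most $Cr^{2d}$ such pairs. Since $\sum_rr^{2d+1}e^{-r}<\infty$, Cauchy--Schwarz and \eqref{eq:jensen} bound $\sum w_{aa'}(\bar v_a-\bar v_{a'})^2$.

Finally, insert $1=\sum_{a,a'}\chi_a(x)\chi_{a'}(y)$ into $\mathcal D_\nu(v)$, and split
\[
v(x)-v(y)=(v(x)-\bar v_a)+(\bar v_a-\bar v_{a'})+(\bar v_{a'}-v(y)).
\]
The middle term has just been bounded. The outer terms are controlled by \eqref{eq:jensen}, because $\int e^{-|x-y|/h}d\nu(y)\le Ch^d$.
\end{proof}

\end{document}
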